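\documentclass[11pt]{article}
\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{definition}[theorem]{\bf Definition}
\newtheorem{lemma}[theorem]{\bf Lemma}
\newtheorem{remark}[theorem]{\bf Remark}
\newtheorem{example}[theorem]{\bf Example}
\newenvironment{proof}{\par\noindent{\it Proof.}\ }{\hfill$\square$\par\medskip}
\newcommand{\res}{\mathord{\upharpoonright}}
\newcommand{\cyl}[1]{[\![#1]\!]}

\begin{document}
\title{\bf A short proof of Brudno's theorem\\ for $\mathbb{Z}^d$ (or $\mathbb{Z}^d_+$) subshifts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of Brudno's theorem for $\mathbb{Z}^d$ (or $\mathbb{Z}^d_+$) subshifts over a finite alphabet: under any ergodic shift-invariant probability measure, almost every configuration has a Kolmogorov complexity density along cubes, and its value is the Kolmogorov-Sinai entropy. By reading a cube in lexicographic order, we place its complexity between two ergodic sums. The Shannon-McMillan-Breiman theorem is not used; its version for these subshifts comes out as a corollary.
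\end{abstract}

\begin{flushleft}
{\bf Mathematics Subject Classification (2020).} 68Q30, 37A35, 37B10.\\
\medskip
{\bf Keywords.} Brudno's theorem, Kolmogorov-Sinai entropy, Kolmogorov complexity, subshifts, lexicographic past.
\end{flushleft}

\section{Introduction}

A. A. Brudno discovered that the entropy of an ergodic measure on a $1$-dimensional shift can be read off from a single typical sequence, as its Kolmogorov complexity per symbol \cite{Br} (see also \cite{Wh}).

In dimension $d$, S. G. Simpson treated ergodic measures of maximal entropy \cite{Sim}, and T. Fuda and M. Tonozaki obtained the theorem for all ergodic measures \cite{FT}. Versions for computable amenable groups, under various hypotheses, are due to N. Moriakov \cite{Mo}, A. R. Day \cite{Day} and A. Alpeev \cite{Al}. These works derive the lower bound on the complexity from the almost everywhere Shannon-McMillan-Breiman (SMB) theorem. Much of the difficulty lies in that theorem, whose standard proofs for $d\geq 2$ rest on coverings by sets of many scales \cite{OW,Lin}. For a general ergodic measure the upper bound takes a separate argument. It uses block frequencies and Stirling's formula in the preprint version of \cite{FT}, universally typical sets (see \cite{KMSS}) in the journal version, monotilings in \cite{Mo}, and a generator theorem of Seward in \cite{Al}.

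Our aim is a proof that needs none of these tools. We prove the main theorem of \cite{FT} in full:

\medskip
\noindent{\bf Theorem \ref{main} (Brudno's theorem for $\mathbb{Z}^d$ (or $\mathbb{Z}^d_+$) subshifts)}
{\it Let $S$ be a $\mathbb{Z}^d$ (or $\mathbb{Z}^d_+$) subshift over a finite alphabet, and let $\mu\in EM(S,\varsigma)$. For $\mu$-a.e.\ $\omega\in S$, the density $\mathcal{K}(\omega)$ exists and
$$
\mathcal{K}(\omega)=h_{\varsigma}(\mu).
$$}

The notation is that of \cite{FT}. Thus $\mu$ is an ergodic invariant probability measure for the shift action $\varsigma$, $h_\varsigma(\mu)$ is its Kolmogorov-Sinai (KS) entropy, and $\mathcal{K}(\omega)$ is the limit of the complexity per site of $\omega$ on growing cubes. Neither $S$ nor $\mu$ is assumed to be computable.

Section 2 collects the classical ingredients. They are the pointwise ergodic theorem, Kraft's inequality, and the expression of the entropy as the mean information in one site given its lexicographic past.

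Section 3 contains the proof. Its scheme is the sandwich argument of P. H. Algoet and T. M. Cover for $1$-dimensional processes \cite{AC}: the infinite past gives a lower bound, and a finite part of the past gives an upper bound. Our contribution is to observe that the inequality behind the lower bound, (\ref{key}) below, survives in every dimension, although a cube is no longer an interval for the order. We have not seen this observation in the literature. Both bounds then come from one operation, namely removing the sites of the cube one at a time, from the last to the first.

In Section 4, the same two bounds yield the case of non-ergodic measures and the SMB theorem for these subshifts.

\section{Mathematical Preliminaries}

Nothing in this section is new. Fix $d\in\mathbb{N}=\{1,2,\dots\}$, and let $G$ be $\mathbb{Z}^d$ or $\mathbb{Z}_+^d$, where $\mathbb{Z}_+=\{0,1,\dots\}$. Logarithms are to base $2$. Put
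$$
\Lambda_n:=\{g\in G: |g_1|,\dots,|g_d|<n\},\qquad n\in\mathbb{N}.
$$
Since $\Lambda_n$ is a cube, every finite $W\subset\mathbb{Z}^d$ satisfies
\begin{equation}\label{boundary}
|\{g\in\Lambda_n: g+W\not\subset\Lambda_n\}|=O(n^{d-1})=o(|\Lambda_n|).
\end{equation}

\subsection{Ergodic theory}

Let $(T^g)_{g\in G}$ be a measure preserving action on a probability space $(X,\mathfrak{B},\nu)$. The ergodic sums of a function $f$ are written
$$
f_n:=\sum_{g\in\Lambda_n}f\circ T^g .
$$

\begin{theorem}[Pointwise ergodic theorem, see \cite{Ke}]\label{erg}
For $f\in L^1(\nu)$, the limit $\bar f:=\lim_n f_n/|\Lambda_n|$ exists a.e. It satisfies $\int\bar f\,d\nu=\int f\,d\nu$, and $\bar f\circ T^g=\bar f$ a.e.\ for each $g\in G$.
\end{theorem}

The measure $\nu$ is \textit{ergodic} when $\bar f=\int f\,d\nu$ a.e.\ for every $f\in L^1(\nu)$.

Let $\varphi(t):=-t\log t$, with $\varphi(0):=0$. For a random variable $\xi$ with values in a finite set $\Sigma$ and a $\sigma$-algebra $\mathfrak{F}\subset\mathfrak{B}$, put
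$$
H(\xi):=\sum_{a\in\Sigma}\varphi(\nu(\xi=a)),\qquad
H(\xi\mid\mathfrak{F}):=\sum_{a\in\Sigma}\int\varphi(\nu(\xi=a\mid\mathfrak{F}))\,d\nu .
$$
Conditioning on random variables means conditioning on the $\sigma$-algebra they generate. We use three textbook properties \cite[Chapter 4]{Wal}; the third is a consequence of martingale convergence.
\begin{itemize}
\item[(H1)] $H(\xi_1,\dots,\xi_k)=\sum_{j=1}^kH(\xi_j\mid\xi_1,\dots,\xi_{j-1})$.
\item[(H2)] If $\mathfrak{F}\subset\mathfrak{F}'$, then $0\leq H(\xi\mid\mathfrak{F}')\leq H(\xi\mid\mathfrak{F})\leq\log|\Sigma|$.
\item[(H3)] If $\mathfrak{F}^{1}\subset\mathfrak{F}^{2}\subset\cdots$ generate $\mathfrak{F}$, then $H(\xi\mid\mathfrak{F}^{m})\to H(\xi\mid\mathfrak{F})$.
\end{itemize}

\subsection{Kolmogorov complexity}

Let $\Sigma$ be a nonempty finite alphabet. Among the partial recursive functions from $\{0,1\}^*$ to $\Sigma^*$ with prefix-free domain, fix an additively optimal one. This means that its shortest descriptions exceed those of any other such function by at most a constant. The \textit{prefix Kolmogorov complexity} $K(w)$ is the length of a shortest description of $w\in\Sigma^*$; see \cite{LiVi}.

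Fix a computable enumeration of $G$, without repetitions, in which every $\Lambda_n$ is an initial segment. Listing the letters of a pattern in this order defines an injection $\mathcal{G}$ from $\Sigma^{\Lambda_*}:=\bigcup_{n\geq1}\Sigma^{\Lambda_n}$ to $\Sigma^*$. Put $\mathsf{K}(s):=K(\mathcal{G}(s))$.

By Kraft's theorem \cite{LiVi}, a binary prefix-free code with prescribed word lengths $l_j$ exists exactly when $\sum_j2^{-l_j}\leq1$. In particular,
\begin{equation}\label{kraft}
\sum_{s\in\Sigma^{\Lambda_*}}2^{-\mathsf{K}(s)}\leq1 .
\end{equation}

\begin{lemma}[Shannon code]\label{code}
Let $Q:\Sigma^{\Lambda_*}\to\mathbb{Q}_{>0}$ be computable, with $\sum_{s\in\Sigma^{\Lambda_n}}Q(s)=1$ for every $n$. There is a constant $c$ such that
$$
\mathsf{K}(s)\leq-\log Q(s)+2\log n+c\qquad(n\in\mathbb{N},\ s\in\Sigma^{\Lambda_n}).
$$
\end{lemma}
\begin{proof}
Kraft's theorem gives a prefix-free code on $\Sigma^{\Lambda_n}$ with lengths $\lceil-\log Q(s)\rceil$, and one such code can be computed from $n$ by exhaustive search. Describe $s$ by a self-delimiting code of $n$, of length $2\log n+O(1)$, followed by the codeword of $s$.
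\end{proof}

\subsection{Shift dynamical system}

The shifts on $\Sigma^G$ are given by $(\sigma^g\omega)_i:=\omega_{i+g}$. A \textit{subshift} is a nonempty closed shift-invariant set $S\subset\Sigma^G$, and $\varsigma$ is the shift action restricted to $S$. Let $M(S,\varsigma)$ be the set of invariant Borel probability measures on $S$, and $EM(S,\varsigma)$ the set of ergodic ones. We regard them as measures on $\Sigma^G$. The partition by the letter $\omega_0$ is a generator, so the Kolmogorov-Sinai theorem \cite{Ke} gives the KS entropy of $\mu\in M(S,\varsigma)$ as
\begin{equation}\label{KS}
h_\varsigma(\mu)=\lim_{n\to\infty}\frac{H(\omega\res\Lambda_n)}{|\Lambda_n|},
\end{equation}
where $\omega$ has law $\mu$ and $\res$ denotes restriction.

\begin{definition}[Kolmogorov complexity density]
We write $\overline{\mathcal{K}}(\omega)$ and $\underline{\mathcal{K}}(\omega)$ for the upper and lower limits of $\mathsf{K}(\omega\res\Lambda_n)/|\Lambda_n|$ as $n\to\infty$, and $\mathcal{K}(\omega)$ for the limit when it exists.
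\end{definition}

To give every site a full past, we work on $X:=\Sigma^{\mathbb{Z}^d}$ for both choices of $G$. The cubes $\Lambda_n\subset G$ are unchanged.

\begin{lemma}[Two-sided extension]\label{ext}
For $\mu\in M(S,\varsigma)$ there is a $\mathbb{Z}^d$-invariant probability measure $\nu$ on $X$ under which $x\res G$ has law $\mu$. If $\mu$ is ergodic, then $\nu$ is ergodic for the action of $G$.
\end{lemma}
\begin{proof}
For $G=\mathbb{Z}^d$ take $\nu=\mu$. Otherwise, translate each finite $F\subset\mathbb{Z}^d$ into $G$, and give $x\res F$ the law that $\mu$ gives to the translate. By invariance these laws are independent of the translation and consistent, so Kolmogorov's extension theorem yields $\nu$.

Let $\mu$ be ergodic. If $f$ depends on finitely many coordinates, then for some $g\in G$ the function $f\circ\sigma^g$ depends only on coordinates in $G$. Hence $\bar f=\bar f\circ\sigma^g=\overline{f\circ\sigma^g}=\int f\,d\nu$ a.e. Such functions are dense in $L^1(\nu)$, and $f\mapsto\bar f$ is an $L^1$ contraction, so $\nu$ is ergodic.
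\end{proof}

From now on $\nu$ is this extension of $\mu$, and $\cyl{s}:=\{x\in X:x\res\Lambda_n=s\}$ for $s\in\Sigma^{\Lambda_n}$. We view $\overline{\mathcal{K}}$ and $\underline{\mathcal{K}}$ as Borel functions of $x\res G$. Their joint law under $\nu$ is the same as under $\mu$.

Let $\prec$ be the strict lexicographic order on $\mathbb{Z}^d$. It is total and translation invariant. Let $P:=\{i\in\mathbb{Z}^d:i\prec0\}$, and let $\mathfrak{F}_g$ be the $\sigma$-algebra generated by all $x_i$ with $i\prec g$. Define
$$
p_a:=\nu(x_0=a\mid\mathfrak{F}_0)\quad(a\in\Sigma),\qquad I(x):=-\log p_{x_0}(x),
$$
using $\mathfrak{F}_0$-measurable versions of $p_a$ with values in $[0,1]$. For $W\subset P$ put $h_W:=H(x_0\mid x\res W)$. The next formula goes back to \cite{Co,KW,Fo}.

\begin{lemma}[Entropy and the past]\label{past}
For $\mu\in M(S,\varsigma)$,
$$
h_\varsigma(\mu)=\int I\,d\nu=\inf\{h_W: W\subset P\ \text{finite}\}.
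$$
\end{lemma}
\begin{proof}
Apply (H1) to the sites of $\Lambda_n$ in lexicographic order. By invariance,
$$
H(x\res\Lambda_n)=\sum_{g\in\Lambda_n}h_{P\cap(\Lambda_n-g)} .
$$
Let $W\subset P$ be finite. By (H2), every term lies between $h_P$ and $\log|\Sigma|$, and it is at most $h_W$ if $g+W\subset\Lambda_n$. Thus (\ref{boundary}) and (\ref{KS}) give $h_P\leq h_\varsigma(\mu)\leq h_W$. Finally $\inf_Wh_W=h_P$ by (H3), and $\int I\,d\nu=\sum_a\int\varphi(p_a)\,d\nu=h_P$.
\end{proof}

\section{Equality of KS entropy and Kolmogorov complexity density}

We keep the notation of Section 2. In particular $I_n=\sum_{g\in\Lambda_n}I\circ\sigma^g$.

\begin{theorem}[Brudno's theorem for $\mathbb{Z}^d$ (or $\mathbb{Z}^d_+$) subshifts]\label{main}
Let $S\subset\Sigma^G$ be a subshift and let $\mu\in EM(S,\varsigma)$. For $\mu$-a.e.\ $\omega\in S$, the density $\mathcal{K}(\omega)$ exists and
\begin{equation}
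\mathcal{K}(\omega)=h_\varsigma(\mu).
\end{equation}
\end{theorem}

The proof consists of a lower and an upper bound by ergodic sums. Neither bound requires ergodicity.

\begin{lemma}\label{lower}
Let $\mu\in M(S,\varsigma)$. For $\nu$-a.e.\ $x$ and all sufficiently large $n$ (depending on $x$),
$$
\mathsf{K}(x\res\Lambda_n)\geq I_n(x).
$$
\end{lemma}
\begin{proof}
We claim that
\begin{equation}\label{key}
\int_{\cyl{s}}2^{I_n}\,d\nu\leq1\qquad\text{for every }s\in\Sigma^{\Lambda_n}.
\end{equation}
Since $I$ is finite a.e., we have $1_{\cyl{s}}2^{I_n}=\prod_{g\in\Lambda_n}Z_g$ a.e., where
$$
Z_g(x):=\frac{1_{\{x_g=s_g\}}}{p_{s_g}(\sigma^gx)},
$$
with $Z_g:=0$ where the denominator vanishes. By invariance the denominator is $\nu(x_g=s_g\mid\mathfrak{F}_g)$, so $\mathbb{E}_\nu[Z_g\mid\mathfrak{F}_g]\leq1$. Moreover, $Z_i$ is $\mathfrak{F}_g$-measurable whenever $i\prec g$. Hence, if $g$ is the last site occurring in the product, conditioning on $\mathfrak{F}_g$ shows that deleting $Z_g$ does not decrease the integral. Deleting all the factors in turn proves (\ref{key}).

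By (\ref{key}) and (\ref{kraft}),
\begin{equation}\label{series}
\int\sum_{n\geq1}2^{I_n(x)-\mathsf{K}(x\res\Lambda_n)}\,d\nu(x)
=\sum_{n\geq1}\sum_{s\in\Sigma^{\Lambda_n}}2^{-\mathsf{K}(s)}\int_{\cyl{s}}2^{I_n}\,d\nu\leq1 .
\end{equation}
So for a.e.\ $x$ the series on the left converges, and its terms are eventually at most $1$.
\end{proof}

\begin{lemma}\label{upper}
Let $\mu\in M(S,\varsigma)$ and $\epsilon>0$. There is a bounded measurable function $J$ on $X$ such that $\int J\,d\nu<h_\varsigma(\mu)+\epsilon$ and, uniformly in $x\in X$,
$$
\mathsf{K}(x\res\Lambda_n)\leq J_n(x)+o(|\Lambda_n|).
$$
\end{lemma}
\begin{proof}
By Lemma \ref{past}, some finite $W\subset P$ has $h_W<h_\varsigma(\mu)+\epsilon$. For each $u\in\Sigma^W$ choose a probability vector $r(\cdot\mid u)$ on $\Sigma$ with positive rational entries, and put
$$
J(x):=-\log r(x_0\mid x\res W).
$$
If $r(\cdot\mid u)$ tends to $\nu(x_0=\cdot\mid x\res W=u)$ for each $u$ of positive probability, then the finite sum $\int J\,d\nu$ tends to $h_W$. So we can fix $r$ with $\int J\,d\nu<h_\varsigma(\mu)+\epsilon$.

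Extend each $s\in\Sigma^{\Lambda_n}$ to $\hat s\in X$ by one fixed letter outside $\Lambda_n$, and put
$$
Q(s):=2^{-J_n(\hat s)}=\prod_{g\in\Lambda_n}r\bigl(s_g\mid(\hat s_{g+w})_{w\in W}\bigr).
$$
The factor at $g$ involves no site after $g$, and its sum over $s_g$ is $1$. Summing out the letters from the last site to the first gives $\sum_{s\in\Sigma^{\Lambda_n}}Q(s)=1$. Also $Q$ is computable, because $r$ is a finite table of rationals. Lemma \ref{code} now gives
$$
\mathsf{K}(s)\leq J_n(\hat s)+2\log n+c .
$$
For $s=x\res\Lambda_n$ we have $J(\sigma^g\hat s)=J(\sigma^gx)$ at every $g\in\Lambda_n$ with $g+W\subset\Lambda_n$. As $J$ is bounded, (\ref{boundary}) yields $J_n(\hat s)=J_n(x)+o(|\Lambda_n|)$ uniformly in $x$.
\end{proof}

\noindent{\it Proof of Theorem \ref{main}.}
Divide the two bounds by $|\Lambda_n|$ and apply the ergodic theorem to $I$ and $J$. Since $\nu$ is ergodic, almost everywhere
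$$
h_\varsigma(\mu)=\int I\,d\nu\leq\underline{\mathcal{K}}\leq\overline{\mathcal{K}}\leq\int J\,d\nu<h_\varsigma(\mu)+\epsilon .
$$
Let $\epsilon\to0$ along a sequence. \hfill$\square$

\begin{remark}
For $d=1$, the number $2^{-I_n(x)}$ is the conditional probability of the block $x\res\Lambda_n$ given everything to its left, and (\ref{key}) is the likelihood ratio estimate of \cite{AC}. For $d\geq2$ this interpretation is lost, because sites outside the cube lie between its rows in the order. The proof of (\ref{key}) does not need it. The passage from Kraft's inequality to an almost sure bound, as in (\ref{series}), is a standard device of source coding \cite{Ba} and algorithmic randomness \cite{LiVi}.
\end{remark}

\begin{remark}
A code built from disjoint blocks samples the configuration along a sublattice. An ergodic measure need not be ergodic for that sublattice, as periodic orbits show, so such codes call for an additional argument. The sum $J_n$ runs over all sites, and the issue does not arise.
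\end{remark}

\begin{example}[Bernoulli measures]
Let $\mu$ be the product measure on $\Sigma^G$ whose marginal $q$ has positive entries. Then $I(x)=-\log q_{x_0}$, equality holds in (\ref{key}), and $\mathcal{K}=\sum_a\varphi(q_a)$ a.e. In Lemma \ref{upper} one can take $W=\emptyset$.
\end{example}

\section{Representation of entropy and information by Kolmogorov complexity density}

We close with two known results that follow from the same bounds. The first was derived in \cite{FT} from the ergodic decomposition and Jacobs's theorem, which we do not need.

\begin{theorem}\label{general}
Let $\mu\in M(S,\varsigma)$. Then $\mathcal{K}$ exists and equals $\bar I$ $\nu$-a.e. In particular, $\mathcal{K}$ exists $\mu$-a.e.\ and
$$
\int_S\mathcal{K}\,d\mu=h_\varsigma(\mu).
$$
\end{theorem}
\begin{proof}
Lemmas \ref{lower} and \ref{upper} and Theorem \ref{erg} give $\bar I\leq\underline{\mathcal{K}}\leq\overline{\mathcal{K}}\leq\bar J$ a.e., with $\int\bar I\,d\nu=h_\varsigma(\mu)$ and $\int\bar J\,d\nu<h_\varsigma(\mu)+\epsilon$. Since $\epsilon$ is arbitrary, the nonnegative function $\overline{\mathcal{K}}-\bar I$ has integral $0$.
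\end{proof}

For a bounded upper semicontinuous $\psi$ on $S$, the pressure $\sup_\mu(h_\varsigma(\mu)+\int\psi\,d\mu)$ is therefore $\sup_\mu\int(\mathcal{K}+\psi)\,d\mu$, where $\mu$ ranges over $M(S,\varsigma)$. This is the variational principle of \cite{FT}.

The second result is the theorem from which the earlier proofs start.

\begin{theorem}[Shannon-McMillan-Breiman]
Let $\mu\in M(S,\varsigma)$, and write $m(s):=\mu(\{\omega:\omega\res\Lambda_n=s\})$ for $s\in\Sigma^{\Lambda_n}$. Then
$$
\lim_{n\to\infty}\frac{-\log m(\omega\res\Lambda_n)}{|\Lambda_n|}=\mathcal{K}(\omega),\qquad\mu\text{-a.e.}\ \omega\in S.
$$
If $\mu$ is ergodic, the limit is $h_\varsigma(\mu)$.
\end{theorem}
\begin{proof}
By (\ref{key}) and (\ref{kraft}) respectively,
$$
\int\sum_{n\geq1}\frac{m(x\res\Lambda_n)\,2^{I_n(x)}}{n^2}\,d\nu\leq\sum_{n\geq1}\frac1{n^2},
\qquad
\int\sum_{n\geq1}\frac{2^{-\mathsf{K}(x\res\Lambda_n)}}{m(x\res\Lambda_n)}\,d\nu\leq1 .
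$$
Both integrands are thus finite a.e. Hence, for a.e.\ $x$ and all large $n$,
$$
I_n(x)-2\log n\leq-\log m(x\res\Lambda_n)\leq\mathsf{K}(x\res\Lambda_n).
$$
Divide by $|\Lambda_n|$ and apply Theorems \ref{general} and \ref{main}.
\end{proof}

\end{document}
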